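\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newtheorem*{lem}{Lemma}
\newtheorem*{thm}{Theorem}

\newcommand{\DRL}{\mathrm{DRL}}
\newcommand{\CPres}{\mathit{CPres}}
\newcommand{\sample}{\tilde{x}}
\newcommand{\Pisi}{\widetilde{\Pi}_i}

\title{Resolution as substitution:\\
A short correctness proof for the Disjunctive Refinement Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Disjunctive Refinement Layer (DRL) of Stoian and Giunchiglia corrects
the output of a generative model so that it satisfies given disjunctions of
linear inequalities. Their main result is that, whenever the constraints are
satisfiable, the corrected sample satisfies them and is optimal for the chosen
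variable ordering. The difficult step is to show that their variable
elimination procedure is exact, which they do by analysing chains of
overlapping forbidden intervals. We give a simpler, self-contained proof for
the same layer under the same hypotheses. It rests on one identity: each
resolution performed by the layer substitutes a boundary of one premise into
the other. The identity makes soundness immediate. It also shows that the
eliminated variable can be recovered greedily, by starting from a large value
and moving down to the boundary of any violated constraint until none is left.
\end{abstract}

\section{Introduction}

Synthetic tabular data is often required to obey known relations among its
features. When these relations involve disjunctions of linear inequalities,
the admissible region need not be convex or connected. \citet{stoian2025}
handle such regions with the Disjunctive Refinement Layer (DRL). Before
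training, the variables are eliminated one at a time by a restricted form of
resolution. A sample is then corrected feature by feature in the opposite
order. Their Theorems~3.5 and~3.6 state that the result satisfies the
constraints, and that each feature moves as little as the earlier ones allow.

Both guarantees depend on the layer never reaching a dead end: values of
$x_1,\ldots,x_{i-1}$ that satisfy the derived constraints must leave some
admissible value for $x_i$. The original proof argues by contradiction. It
describes the ways in which constraints in one variable can be jointly
unsatisfiable, and builds a refutation for each. In this paper, we find the
value of $x_i$ directly.

\begin{example}\label{ex:intro}
Consider the constraints
\[
\Psi_1=(x_3\ge x_1),\quad \Psi_2=(x_3\le 1\vee x_3\ge 4),\quad
\Psi_3=(x_3\le 3\vee x_3\ge 6),\quad \Psi_4=(x_3\le x_2),
\]
with $x_1=0$ and $x_2=5$. Start from $x_3=7$, and lower $x_3$ just enough to
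repair a violated constraint. Repairing $\Psi_4$, $\Psi_3$ and $\Psi_2$ in turn
gives $7\to5\to3\to1$, and the last value satisfies all four constraints.
\end{example}

A constraint repaired in this way stays repaired. The only danger is to break
a constraint like $\Psi_1$, which no further decrease can repair. As we will
see, the constraints derived by the layer say exactly that this does not
happen.

\paragraph{Main contributions:}
(i) We express the resolution step of DRL as a substitution.
(ii) We use this identity to prove both directions of the elimination lemma,
and hence both guarantees of DRL, with no analysis of unsatisfiable sets.
The layer and the guarantees are due to \citet{stoian2025}; our contribution is
the proof, which uses no result from that paper or any other.

\section{Problem Definition and Notation}

We keep the setting of \citet{stoian2025}. A {\sl constraint} is a finite
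disjunction of inequalities $\sum_k w_kx_k+b\ge0$ with real coefficients, over
real variables $x_1,\ldots,x_D$. The variable $x_i$ occurs {\sl positively} in
such an inequality if $w_i>0$, and {\sl negatively} if $w_i<0$. Inequalities in
which no variable occurs are allowed, and the empty disjunction is false. For a
finite set $\Pi$ of constraints, $\Omega(\Pi)$ denotes the set of assignments
satisfying all its members, and $\Pi$ is {\sl satisfiable} if
$\Omega(\Pi)\ne\emptyset$. We set $\max\emptyset=-\infty$ and
$\min\emptyset=+\infty$.

A {\sl sample} is a point $\sample\in\mathbb{R}^D$. The layer depends on an
arbitrary {\sl variable ordering}, which after renaming we take to be
$x_1;\ldots;x_D$. A point $z$ is {\sl optimal} w.r.t.\ $\sample$, $\Pi$ and the
ordering if, for every $i$ and every $z'\in\Omega(\Pi)$,
\begin{equation}\label{eq:opt}
z'_j=z_j\ \text{ for all } j<i
\quad\Longrightarrow\quad
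|\sample_i-z_i|\le|\sample_i-z'_i|.
\end{equation}
The problem is to show that the point $\DRL(\sample)$ defined below belongs to
$\Omega(\Pi)$ and is optimal.

\section{Correctness of the Disjunctive Refinement Layer}

We recall the construction of the layer, first for one variable and then for
many, and state along the way the three lemmas that we need.

\subsection{Single Variable Case}

Let $\Pi$ be a finite set of constraints in $x_i$ alone, so that
$\Omega(\Pi)\subseteq\mathbb{R}$. We write $\Psi(t)$ for the statement that
$\Psi$ holds at $x_i=t$. The {\sl left} and {\sl right boundaries} of $\Psi$ are
\[
l^\Psi=\max\{-b/w:(wx_i+b\ge0)\in\Psi,\ w<0\},\qquad
r^\Psi=\min\{-b/w:(wx_i+b\ge0)\in\Psi,\ w>0\}.
\]
Let $\Psi_\uparrow$ be what remains of $\Psi$ after deleting the inequalities
in which $x_i$ occurs negatively. It is {\sl increasing}: if it holds at some
value, it holds at every larger one. Together, the deleted inequalities say
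$x_i\le l^\Psi$, and so
\begin{equation}\label{eq:split}
\Psi(t)\iff t\le l^\Psi\ \text{ or }\ \Psi_\uparrow(t).
\end{equation}
Given $\sample_i$, the layer computes the closest satisfying boundaries
\begin{align*}
L&=\max\{l^\Psi:\Psi\in\Pi,\ l^\Psi<\sample_i,\ l^\Psi\in\Omega(\Pi)\},\\
R&=\min\{r^\Psi:\Psi\in\Pi,\ r^\Psi>\sample_i,\ r^\Psi\in\Omega(\Pi)\},
\end{align*}
and returns
\begin{equation}\label{eq:layer}
\DRL(\sample)_i=
\begin{cases}
\sample_i & \text{if } \sample_i\in\Omega(\Pi),\\
L & \text{if } \sample_i\notin\Omega(\Pi) \text{ and }
      |\sample_i-L|<|\sample_i-R|,\\
R & \text{otherwise.}
\end{cases}
\end{equation}

\begin{lemma}\label{lemma:nearest}
If $\Pi$ is a finite satisfiable set of constraints in $x_i$ alone, then
$\DRL(\sample)_i$ is a point of $\Omega(\Pi)$ nearest to $\sample_i$.
\end{lemma}

Appendix~\ref{app:nearest} contains the routine verification.

\subsection{General Case}

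The layer starts from $\Pi_D=\Pi$ and, for $i=D,\ldots,1$, turns a finite set
$\Pi_i$ of constraints in $x_1,\ldots,x_i$ into a finite set $\Pi_{i-1}$ of
constraints in $x_1,\ldots,x_{i-1}$. It only ever resolves a constraint $\Psi$
in which $x_i$ occurs, and only positively, with a constraint $\Psi'$ in which
$x_i$ has a negative occurrence. Write these as
\[
\Psi=\bigvee_{k=1}^n(w_kx_i+\varphi_k\ge0)\vee\Phi,\qquad
\Psi'=\bigvee_{j=1}^m(w'_jx_i+\varphi'_j\ge0)\vee\Psi'_\uparrow,
\]
where $m,n\ge1$, $w'_j<0<w_k$, and $x_i$ does not occur in $\varphi_k$,
$\varphi'_j$ or $\Phi$. Their {\sl cutting planes resolvent} is
\begin{equation}\label{eq:res}
\CPres_i(\Psi,\Psi')=
\bigvee_{j=1}^m\bigvee_{k=1}^n(\varphi_k/w_k-\varphi'_j/w'_j\ge0)
\vee\Phi\vee\Psi'_\uparrow.
\end{equation}
Once values for $x_1,\ldots,x_{i-1}$ are fixed, the notation of the single
variable case applies to all these constraints. The following identity is the
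key to the proof.

\begin{lemma}\label{lemma:subst}
Fix values for $x_1,\ldots,x_{i-1}$. For $\Psi,\Psi'$ as in \eqref{eq:res} and
every $t\in\mathbb{R}$,
\begin{equation}\label{eq:subst}
\CPres_i(\Psi,\Psi')(t)\iff \Psi(l^{\Psi'})\ \text{ or }\ \Psi'_\uparrow(t).
\end{equation}
\end{lemma}

The computation is in Appendix~\ref{app:subst}. If $t$ violates $\Psi'$, then
$\Psi'_\uparrow(t)$ is false. At such a value, the resolvent therefore says:
{\sl $\Psi$ will hold after $x_i$ is lowered to repair $\Psi'$.}

Let $\Pi_i^+$, $\Pi_i^-$ and $\Pi_i^\pm$ consist of the constraints of $\Pi_i$
in which $x_i$ occurs only positively, only negatively, and with both signs,
respectively. Let $\Pi_i^{\mathrm{free}}$ consist of the remaining ones, in
which $x_i$ does not occur. With $M=|\Pi_i^\pm|$, the layer forms
\begin{gather*}
\Pi_i^0=\Pi_i^+,\qquad
\Pi_i^{k+1}=\{\CPres_i(\Psi,\Psi'):\Psi\in\Pi_i^k,\ \Psi'\in\Pi_i^\pm\},\qquad
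\Pi_i^{++}=\bigcup_{k=0}^{M}\Pi_i^k,\\
\Pi_{i-1}=\Pi_i^{\mathrm{free}}\cup
\{\CPres_i(\Psi,\Psi'):\Psi\in\Pi_i^{++},\ \Psi'\in\Pi_i^-\}.
\end{gather*}
The occurrences of $x_i$ in \eqref{eq:res} are those of $\Psi'_\uparrow$. Hence
$x_i$ occurs, and only positively, in every member of $\Pi_i^{++}$, and it does
not occur in $\Pi_{i-1}$.

\begin{example}[Example~\ref{ex:intro}, cont'd]
Resolving $\Psi_1$ with $\Psi_2$, the result with $\Psi_3$, and that result
with $\Psi_4$ gives
\begin{align*}
A&=(1\ge x_1\vee x_3\ge4)\in\Pi_3^1,\\
B&=(1\ge x_1\vee 3\ge4\vee x_3\ge6)\in\Pi_3^2,\\
C&=(1\ge x_1\vee 3\ge4\vee x_2\ge6)\in\Pi_2.
\end{align*}
Along the descent $7\to5\to3\to1$, identity \eqref{eq:subst} reads
$C\Leftrightarrow B(5)\Leftrightarrow A(3)\Leftrightarrow\Psi_1(1)$. Thus the
truth of $\Pi_2$ ensures that $\Psi_1$ holds when the descent ends.
\end{example}

In general, a repair of a constraint in $\Pi_i^\pm$ uses up one of the levels
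$\Pi_i^M,\ldots,\Pi_i^1$, and a repair of a constraint in $\Pi_i^-$ uses up
none. No constraint is repaired twice, so the level $\Pi_i^0=\Pi_i^+$ survives.
This is the argument for the next lemma, written out in
Appendix~\ref{app:proj}.

\begin{lemma}\label{lemma:proj}
An assignment to $x_1,\ldots,x_{i-1}$ satisfies $\Pi_{i-1}$ if and only if some
value of $x_i$ extends it to an assignment satisfying $\Pi_i$.
\end{lemma}

Finally, the layer processes a sample in the order $i=1,\ldots,D$. It
substitutes $\DRL(\sample)_1,\ldots,\DRL(\sample)_{i-1}$ into $\Pi_i$, which
gives a set $\Pisi$ of constraints in $x_i$ alone, and it computes
$\DRL(\sample)_i$ by applying \eqref{eq:layer} to $\Pisi$.

\begin{theorem}[{\citealp[Theorems 3.5 and 3.6]{stoian2025}}]\label{th:main}
For every finite satisfiable set $\Pi$ of constraints, every variable ordering
and every sample $\sample$, the point $\DRL(\sample)$ satisfies $\Pi$ and is
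optimal w.r.t.\ $\sample$, $\Pi$ and the ordering.
\end{theorem}

Appendix~\ref{app:main} derives both claims in one induction. Applying
Lemma~\ref{lemma:proj} $D$ times also shows that $\Pi$ is unsatisfiable exactly
when the variable-free set $\Pi_0$ contains a false constraint. This recovers
the refutational completeness of the procedure
\citep[Corollary~3.4]{stoian2025}.

\section{Comparison with the Original Proof}

\paragraph{What is removed.}
The extension lemma of \citet[Lemma~3.3]{stoian2025} starts from a description
of the unsatisfiable sets of constraints in one variable. Such a set contains a
lower and an upper bound, which either cross or are joined by a chain of
forbidden intervals with interleaved endpoints. The two cases are treated
separately, the second by evaluating the successive resolvents along the chain.
The description is correct, but it is stated without proof. A full account has
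to extract the chain, set aside the constraints already satisfied by a disjunct
without $x_i$, and check that the chain fits within $M$ rounds of resolution.
Soundness is proved by a separate computation.

Our proof needs no such description. The descent may pick any violated
constraint, and it never compares the boundaries of two constraints. Right
boundaries do not appear in Lemmas~\ref{lemma:subst} and~\ref{lemma:proj} or in
their proofs. Disjuncts without $x_i$, vacuous constraints, and empty sets
$\Pi_i^+$ or $\Pi_i^-$ require no special treatment. The bound $M$ comes from
the observation that makes the descent terminate, and soundness comes from the
identity that gives extension.

\paragraph{What is retained.}
Lemmas~\ref{lemma:nearest} and~\ref{lemma:proj} correspond to statements in the
original paper, and the reduction of the theorem to them follows its plan. That
paper also proves the rule sound when $x_i$ occurs with both signs in $\Psi$.
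The layer never uses this case, so we omit it.

\section{Related Work}

\paragraph{Constraint layers.}
\citet{stoian2024} built a layer for conjunctions of linear inequalities from
Fourier--Motzkin elimination, and DRL \citep{stoian2025} extends it to
disjunctions. Both follow the scheme of eliminating variables in one order and
assigning them in the other without backtracking (see
\citealp{dechter1999}). Among later works, \citet{buleshnyi2026} describe DRL
and refer to the original paper for details, while \citet{pal2026} treat
disjunctive rules through convexified optimisation layers. We know of no proof
of Theorem~\ref{th:main} besides the original one.

\paragraph{Variable elimination and resolution.}
Proof systems on disjunctions of inequalities were studied by
\citet{krajicek1998}. For linear arithmetic, \citet{bruttomesso2009} combines
the Davis--Putnam and Fourier--Motzkin procedures, and
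\citet{mcmillan2009}, \citet{korovin2009} and \citet{brausse2019} derive
resolvents when a candidate assignment runs into a conflict. The ingredients of
our argument are classical. Substituting boundaries for a variable is the test
point method of \citet{loos1993}; see also \citet{nipkow2010}. The step in
Appendix~\ref{app:nearest} that slides a solution to the next boundary is the
usual justification of that method. Repairing violated constraints by moves in
a single direction is the idea behind the standard algorithm for Horn
satisfiability \citep{dowling1984}. What we add is the observation that the
levels $\Pi_i^k$ of DRL express the conditions under which such repairs are
safe.

\section{Conclusions}

We have given a short proof that DRL satisfies its constraints and is optimal.
The proof also explains the intermediate sets of the construction. Given an
assignment satisfying $\Pi_{i-1}$, a value $t$ satisfies $\Pi_i^{++}$ exactly
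when some value $s\le t$ satisfies $\Pi_i$. Indeed, the descent from $t$ finds
such an $s$; conversely, any such $s$ satisfies $\Pi_i^{++}$, whose members are
increasing.

\appendix

\section{Proof of Lemma~\ref{lemma:nearest}}\label{app:nearest}

\begin{lem}
If $\Pi$ is a finite satisfiable set of constraints in $x_i$ alone, then
$\DRL(\sample)_i$ is a point of $\Omega(\Pi)$ nearest to $\sample_i$.
\end{lem}

\begin{proof}
We may assume $\sample_i\notin\Omega(\Pi)$. Take any $s\in\Omega(\Pi)$. If
$s<\sample_i$, let $\lambda=\min\{l^\Psi:\Psi\in\Pi,\ l^\Psi\ge s\}$. By
\eqref{eq:split}, every real number in $[s,\lambda]$ satisfies $\Pi$. Hence
$\lambda<\sample_i$ and $\lambda\in\Omega(\Pi)$, which gives
$s\le L<\sample_i$. Symmetrically, if $s>\sample_i$, then
$\sample_i<R\le s$. So the nearer of $L$ and $R$ is at least as close to
$\sample_i$ as $s$ is. In particular it is finite, and thus belongs to
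$\Omega(\Pi)$.
\end{proof}

\section{Proof of Lemma~\ref{lemma:subst}}\label{app:subst}

\begin{lem}
Fix values for $x_1,\ldots,x_{i-1}$. For $\Psi,\Psi'$ as in \eqref{eq:res} and
every $t\in\mathbb{R}$, $\CPres_i(\Psi,\Psi')(t)$ holds if and only if
$\Psi(l^{\Psi'})$ or $\Psi'_\uparrow(t)$ does.
\end{lem}

\begin{proof}
Put $u_j=-\varphi'_j/w'_j$. Multiplied by $w_k>0$, the inequality with indices
$j,k$ in \eqref{eq:res} becomes $w_ku_j+\varphi_k\ge0$. So the resolvent at $t$
is $\bigvee_j\Psi(u_j)\vee\Psi'_\uparrow(t)$. As $\Psi$ is increasing, it holds
at some $u_j$ exactly when it holds at $\max_ju_j=l^{\Psi'}$.
\end{proof}

\section{Proof of Lemma~\ref{lemma:proj}}\label{app:proj}

\begin{lem}
An assignment to $x_1,\ldots,x_{i-1}$ satisfies $\Pi_{i-1}$ if and only if some
value of $x_i$ extends it to an assignment satisfying $\Pi_i$.
\end{lem}

\begin{proof}
Fix the assignment. The set $\Pi_i^{\mathrm{free}}$ is contained in both
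$\Pi_i$ and $\Pi_{i-1}$, so in each direction only the other constraints need
checking.

{\sl If.} Let $t$ satisfy two premises $\Psi$ and $\Psi'$. By
\eqref{eq:split}, either $\Psi'_\uparrow(t)$ holds, or $t\le l^{\Psi'}$ and then
$\Psi(l^{\Psi'})$ holds because $\Psi$ is increasing. By \eqref{eq:subst}, $t$
satisfies the resolvent. Hence a value satisfying $\Pi_i$ satisfies every
$\Pi_i^k$, and $\Pi_{i-1}$ holds.

{\sl Only if.} Start from a real $t$ large enough to satisfy $\Pi_i^{++}$; it
exists because $x_i$ occurs positively in each of these finitely many
constraints. Then proceed as follows:
\begin{center}
while $t$ violates some $\Psi'\in\Pi_i^-\cup\Pi_i^\pm$, move $t$ to $l^{\Psi'}$.
\end{center}
By \eqref{eq:split}, each move decreases $t$, and $\Psi'$ holds from then on.
So each constraint causes at most one move, and we stop at a value satisfying
$\Pi_i^-\cup\Pi_i^\pm$. It remains to check $\Pi_i^+$.

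Just before a move caused by $\Psi'$, the statement $\Psi'_\uparrow(t)$ is
false. By \eqref{eq:subst}, a constraint $\Psi\in\Pi_i^{++}$ therefore holds
after the move if $\CPres_i(\Psi,\Psi')$ held before it. Consequently:
\begin{enumerate}
\item if $\Psi'\in\Pi_i^-$, all of $\Pi_i^{++}$ holds after the move, since
      these resolvents belong to $\Pi_{i-1}$;
\item if $\Psi'\in\Pi_i^\pm$ and $k<M$, then $\Pi_i^k$ holds after the move
      provided $\Pi_i^{k+1}$ held before it.
\end{enumerate}
By induction on the moves, once $j$ moves of the second kind have been made,
$t$ satisfies $\Pi_i^0,\ldots,\Pi_i^{M-j}$. Since $j\le|\Pi_i^\pm|=M$, the
final value satisfies $\Pi_i^0=\Pi_i^+$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\begin{thm}
For every finite satisfiable set $\Pi$ of constraints, every variable ordering
and every sample $\sample$, the point $\DRL(\sample)$ satisfies $\Pi$ and is
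optimal w.r.t.\ $\sample$, $\Pi$ and the ordering.
\end{thm}

\begin{proof}
By repeated use of Lemma~\ref{lemma:proj}, if $z'\in\Omega(\Pi)$ then
$(z'_1,\ldots,z'_i)$ satisfies $\Pi_i$ for every $i$. As $\Pi$ is satisfiable,
the empty assignment satisfies $\Pi_0$.

Write $z_j=\DRL(\sample)_j$, and suppose that $(z_1,\ldots,z_{i-1})$ satisfies
$\Pi_{i-1}$. Then $\Omega(\Pisi)\ne\emptyset$ by Lemma~\ref{lemma:proj}, and
$z_i$ is a point of $\Omega(\Pisi)$ nearest to $\sample_i$ by
Lemma~\ref{lemma:nearest}. Thus $(z_1,\ldots,z_i)$ satisfies $\Pi_i$. Moreover,
any $z'\in\Omega(\Pi)$ with $z'_j=z_j$ for all $j<i$ has
$z'_i\in\Omega(\Pisi)$, which gives \eqref{eq:opt} for this $i$. By induction,
$z$ is optimal and satisfies $\Pi_D=\Pi$.
\end{proof}

\end{document}
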